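# On the Cost of Approximating Trade-offs among Many Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

*Papadimitriou and Yannakakis showed that, for a fixed number k of objectives, an ε-approximate Pareto curve can be constructed efficiently exactly when a certain gap problem can be solved efficiently. On every instance, their construction calls the gap routine a number of times exponential in k. We let k be arbitrary, assume neither linearity nor convexity, and measure the cost against the size C of the smallest ε-certificate of the instance. Every deterministic algorithm that sees the instance only through the gap routine needs at least C − k calls on it.*

*Let n be C plus the number of powers of 1+ε in the range of the objectives, and say that a curve has loss c if it is accurate to within (1+ε)^c. We attain any constant loss above 3 with quasi-polynomially many (in n) calls and steps. We attain loss O(log log n) with polynomially many calls; here the work between calls takes polynomial space but exponential time. For algorithms that use the routine as a black box, even randomized ones, this loss is optimal. More precisely, the cost of constant loss c > 3 is $n^{(\log n)^{\Theta(1/c)}}$ calls, and a loss below 2 costs $2^{n^{\Omega(1)}}$. If a second routine can test a proposed curve, then C can be replaced by the size of the smallest ε-approximate curve, and the loss needed for polynomially many calls becomes logarithmic in k, up to a doubly logarithmic term in the number of powers.*

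## 1. Introduction

A carrier wants to publish a short menu of routes between two cities. Each link $e$ of its network has a price $c_e$, and it offers bandwidth $w_{ei}$ in the $i$th of many scenarios, say the hours of the week. A route $\pi$ has price

$$\sum_{e\in\pi}c_e,$$

and its bandwidth in scenario $i$ is

$$\min_{e\in\pi}w_{ei}.$$

Whatever route a customer has in mind, the menu should list one that is nearly as good in price and in every scenario. Call the task of finding such a menu the ROUTE MENU PROBLEM.

A menu of this kind is an *ε-approximate Pareto curve*. The basic theorem on constructing such curves is due to Papadimitriou and Yannakakis [PY, Theorem 2]. For a fixed number $k$ of objectives, the task is polynomially equivalent to the *gap problem*: meet given targets for all objectives, or report that slightly higher targets cannot be met. For routes the gap problem is one shortest path computation, however many scenarios there are. But the reduction solves it at every point of a $k$-dimensional grid, and so it is exponential in $k$ even when three routes would make a good menu.

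Later work has concentrated on fixed $k$. Vassilvitskii and Yannakakis [VY] obtained curves of nearly minimum size for two and three objectives. Diakonikolas and Yannakakis [DY] came within a logarithmic factor of the minimum for every fixed $k$, at a slightly larger $\epsilon$, and asked for methods whose cost adapts to the instance. The recent size bounds for convex problems [CL+] are still exponential in $k$.

For unbounded $k$, what is understood is the *exact* curve. With an exact feasibility test, the number of calls is nearly linear in the number of Pareto points plus the number of minimal infeasible points [Gai, Ehl], and the time is quasi-polynomial in that number [FK, BE+]. These results do not profit from approximation. Suppose that the objectives take the values $1$ and $1+\epsilon$, and that any half of them can be high together. Then there are $\binom{k}{k/2}$ Pareto points, although any one of them is an ε-approximate curve.

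We measure an instance by the size $C$ of its smallest *ε-certificate*. This is an ε-approximate curve together with enough unattainable targets to prove that nothing was missed. Any deterministic algorithm that uses the gap routine as a black box makes at least $C-k$ calls (Lemma 1). So $C$, which is exponential in $k$ on some instances, is a cost that such an algorithm cannot avoid. The question is whether a small $C$ is also enough. Write $n=C+M$, where $M$ is the number of powers of $1+\epsilon$ in the range of the objectives. A curve has *loss* $c$ if it is accurate to within $(1+\epsilon)^c$.

We show first that, for every $k$, any constant loss above 3 can be attained with $n^{O(\log^2 n)}$ calls and steps (Theorem 1). Our main result is that *polynomially* many calls suffice for loss $O(\log\log n)$ (Theorem 2), and that no black-box algorithm can do with a loss of smaller order (Theorem 3). The same two theorems show that constant loss $c>3$ costs $n^{(\log n)^{\Theta(1/c)}}$ calls (Corollary 4). A loss below 2 can cost $2^{\Omega(\sqrt k)}$ calls when $n=O(k^2)$ (Theorem 6).

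We also allow a second routine, which tests a proposed curve and returns a solution that it misses. The number of calls can then be made polynomial in $k$, $\log M$ and the size of the smallest ε-approximate curve, at loss $O(\log(k\log(M+3)))$. Loss $o(\log k)$ is impossible at that cost (Theorems 5 and 6). At the end we return to routes (Theorem 7).

Theorems 2 and 5 economize on calls only: the algorithms take exponential time between calls. We do not know how to achieve the calls of Theorem 2 and the time of Theorem 1 together, nor whether losses from 2 to 3 have quasi-polynomial cost.

Several of our tools are borrowed. Enclosing a Pareto curve between attained and unattainable points is standard (see [LL+]), and certificates made of boxes measure the complexity of joins in [AK+]. Theorem 1 adapts the frequent-variable argument of Fredman and Khachiyan [FK] and the recursion of Ehrenfeucht and Haussler [EH]. Section 3 uses the halving method of query learning [Lit, Heg, HPRW] and the counting argument known as Occam's razor [BEHW]. Answers that are unreliable near a boundary were studied, in another model, in [BCGS]. The new step is to spend accuracy on merging: at an additive loss of $2j$, one can combine $2^j$ targets into a single target. We use this twice, first to shrink the family of candidate targets to quasi-polynomial size, and then to select polynomially many of them.

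## 2. Certified Pareto Curves

An instance is a finite nonempty set of solutions $s$ with value vectors $f(s)\in[1,R]^k$, where $R>1$. All objectives are maximized. The problems of [PY] take this form, with $\log R$ polynomial in the input size, after scaling and taking reciprocals of minimized objectives. Vector inequalities hold coordinatewise, and $u>v$ means strict inequality in every coordinate. Adding a number to a vector adds it to every coordinate. Logarithms are binary unless marked.

A set of solutions is a *γ-cover* if for every solution $s'$ it has a member $s$ with $f(s')\le\gamma f(s)$. Fix $\epsilon>0$. An ε-approximate Pareto curve is a $(1+\epsilon)$-cover, and $N$ denotes the size of the smallest one. A $(1+\epsilon)^c$-cover has *loss* $c$.

The routine $\mathrm{GAP}_\delta(b)$ either *succeeds*, returning a solution with $f(s)\ge b$, or *fails*. It may fail only if no solution has $f(s)\ge(1+\delta)b$. Following [VY], we call an algorithm *generic* if it knows $k$, $R$ and $\epsilon$, learns about the instance only through its calls, and outputs solutions that the calls returned. It must work for every legal way of answering.

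An *ε-certificate* consists of a set $P$ of solutions and a set $Q$ of nonnegative vectors such that

- no solution has $f(s)>q$ for any $q\in Q$, and
- every positive vector $v$ satisfies $v\le(1+\epsilon)f(s)$ for some $s\in P$, or $v>q$ for some $q\in Q$.

Let $C$ be the minimum of $|P|+|Q|$. The set $P$ is a $(1+\epsilon)$-cover. The set $Q$ has a nonzero member on every axis, as one sees by taking $v$ huge in one coordinate and tiny in the rest. Hence $C\ge N+k$. Put

$$M_\delta=\lceil\log_{1+\delta}R\rceil,\qquad M=M_\epsilon,\qquad n=C+M.$$

None of our algorithms is told $C$ or $N$.

**Lemma 1** *A deterministic generic algorithm that always outputs a $(1+\epsilon)$-cover makes at least $C-k$ calls on every instance, even if a call at $b$ fails only when no solution has $f(s)\ge b$.*

**Proof:** Let $P$ be the set of solutions returned. For each failed call $b$, put into $Q$ the following vector $q$. If $b_i\le1$, then $q_i=0$. Otherwise $q_i\in[1,b_i)$ is at least as large as every value $f_i(s)$ that is smaller than $b_i$. Add the $k$ vectors that have one coordinate $R$ and the rest $0$. No solution exceeds a member of $Q$.

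Suppose that a positive vector $v$ exceeds no member of $Q$, and let $v'_i=\max(v_i,1)$. Then $v'\in[1,R]^k$, and $v'\ge b$ holds for no failed call $b$. All answers therefore remain legal if a solution of value $v'$ is added to the instance. So the output covers $v'$, and hence $v$. Thus $(P,Q)$ is a certificate. □

We shall work on a logarithmic grid. Fix $\delta>0$, and let $g(s)=\lfloor\log_{1+\delta}f(s)\rfloor\in\{0,\dots,M_\delta\}^k$. To *call* $y\in\mathbb Z^k$ is to run $\mathrm{GAP}_\delta$ with $b_i=(1+\delta)^{y_i}$. A success returns an $s$ with $g(s)\ge y$. A failure shows that no solution has $g(s)\ge y+1$.

Take a smallest certificate. In $Q$, replace entries below $1$ by $0$ and entries above $R$ by $R$; the result is still a certificate. Replace each $s\in P$ by $p=g(s)-1$. Replace each entry $q_i$ by the least integer $m$ with $(1+\delta)^m>q_i$, or by $-\infty$ if $q_i=0$. This *rounded certificate* has entries $p_i\in\{-1,\dots,M_\delta\}$ and $q_i\in\{-\infty,1,\dots,M_\delta+1\}$. With $r=1+\lceil\log_{1+\delta}(1+\epsilon)\rceil$, it has two properties:

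1. A call at $y$ succeeds if $y\le p$ for some $p$, and fails if $y\ge q$ for some $q$. In particular, $q\le p$ never holds.
2. Every $y\in\mathbb Z^k$ satisfies $y\le p+r$ for some $p$, or $y\ge q$ for some $q$.

A *box* $[\ell,u]$ is the set of integer points $y$ with $\ell\le y\le u$. Its *vertices* are the points with $y_i\in\{\ell_i,u_i\}$ for all $i$. Its *facets* are the boxes obtained by fixing $y_i=\ell_i$ or $y_i=u_i$, for an $i$ with $\ell_i<u_i$.

**Theorem 1** *For any number of objectives and any $\epsilon,\delta>0$, a deterministic generic algorithm constructs a $(1+\epsilon)^3(1+\delta)^8$-cover with $(2kM_\delta)^{O(\log^2C)}$ arithmetic steps and calls to $\mathrm{GAP}_\delta$.*

**Proof:** To *test* a box $[\ell,u]$, call $u-2r$ and $\ell+r$. The box is *settled* if the first call succeeds or the second fails.

It suffices to cover $G=\{-r-1,\dots,M_\delta-r-1\}^k$ by settled boxes and to output all solutions returned. Indeed, for any solution $s'$, the point $g(s')-r-1$ lies in a settled box. The second call for this box cannot have failed, because $g(s')\ge\ell+r+1$. So the first call returned an $s$ with $g(s)\ge g(s')-3r-1$. This $s$ covers $s'$ to within $(1+\delta)^{3r+2}\le(1+\epsilon)^3(1+\delta)^8$.

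For a box $[\ell,u]$, let $\alpha$ count the $p$ with $p\ge\ell$, and let $\beta$ count the $q$ with $q\le u-r$. Neither count grows in a sub-box. If $\beta=0$, then property 2 gives $u-2r\le p$ for some $p$. If $\alpha=0$, it gives $\ell+r\ge q$ for some $q$. So the test settles every box with $\alpha\beta=0$.

We claim that any other box has a facet on which $\alpha\beta$ is multiplied by at most $e^{-1/\log C}$. One of the $C$ orthants in property 2 contains at least a $1/C$ fraction of the vertices.

- Suppose it is $\{y\le p+r\}$. Then $\ell\le p+r$, and the set $I=\{i:p_i+r<u_i\}$ has at most $\log C$ elements. Every $q$ counted by $\beta$ has a coordinate with $q_i>p_i$. There $\ell_i\le p_i+r<q_i+r\le u_i$. So $i\in I$, and $q$ is not counted on the facet $y_i=\ell_i$.
- Suppose it is $\{y\ge q\}$. Then $q\le u$, and $I=\{i:q_i>\ell_i\}$ has at most $\log C$ elements. Every $p$ counted by $\alpha$ has a coordinate with $\ell_i\le p_i<q_i\le u_i$. So $i\in I$, and $p$ is not counted on the facet $y_i=u_i$.

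In either case, the most frequent $i\in I$ proves the claim.

The algorithm does not know this facet, so it tries them all:

```
Solve(F, d):
  while the test does not settle the box F do
    if d = 0, report failure
    run Solve(F', d − 1) on every facet F' of F
    if all these runs fail, report failure
    delete from F one facet whose run succeeded
  report success
```

A successful run covers $F$ by settled boxes. By the claim and induction on $d$, the run succeeds whenever $\alpha\beta<e^{d/\log C}$ on $F$, since this inequality persists as $F$ shrinks. We run Solve$(G,d)$ for $d=0,1,2,\dots$ until it succeeds. As $\alpha\beta\le C^2$, this happens for some $d=O(\log^2C)$. Each loop has at most $kM_\delta$ iterations, and each iteration starts at most $2k$ recursive runs. The bound follows. □

## 3. Polynomially Many Calls

How much accuracy must be given up to make the number of calls polynomial? From now on $\delta=\epsilon$, so that $r=2$. We first describe the part that our two algorithms share.

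A *hypothesis* $H$ of size $S$ specifies two subsets of $\mathbb Z^k$. The set $A(H)$, where it predicts success, is a union of at most $S$ orthants $\{y\le p\}$ with $p\in\{-1,\dots,M\}^k$. The set $B(H)$, where it predicts failure, is closed upward. We require that

$$y-1\in A(H)\quad\text{or}\quad y+1\in B(H)\qquad\text{for every }y\in\mathbb Z^k.\tag{1}$$

Each subsection will start from a pool of at most $(M+3)^{2kS}$ hypotheses. Fix an integer $a\ge2$, and put $\eta=\frac12(3S)^{-a}$. Let $A^*$ be the set of points that lie in $A(H)$ for at least an $\eta$ fraction of the current pool, and define $B^*$ likewise. The set $A^*$ is closed downward, and $B^*$ upward. The algorithm is as follows.

```
for S = 2, 4, 8, ... do
  start with the full pool of hypotheses of size S
  while the pool is not empty do
    if A* and B* have a common point, call it
    else make a trial
    discard the hypotheses that the answers contradict
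```

A *trial*, to be specified later, either outputs a cover and stops, or eliminates at least an $\eta$ fraction of the pool. A call at a common point also eliminates an $\eta$ fraction, whatever its answer. So the number of rounds for a given $S$ is

$$O\big(kS(3S)^a\log(M+3)\big).\tag{2}$$

In Lemmas 2 to 5 the pool is fixed, $H$ is a uniformly random member of it, and $A^*\cap B^*=\emptyset$. For an integer $t$, call $y$ *t-low* if $y-t\in A^*$, and *t-high* if $y+t\in B^*$. By (1), every point is 1-low or 1-high. By disjointness, no point is both $(-t)$-low and $t$-high. The *join* of several points is their coordinatewise maximum.

**Lemma 2** *Let $j\ge1$. Among any $2Sa^j$ points that are $t$-low, repetitions allowed, there are $a^j$ whose join is $(t+2j)$-low.*

**Proof:** First take $aS$ such points. For each of them, $y-t\notin B^*$. So with probability at least $1-aS\eta\ge\frac12$, none of the points $y-t$ lies in $B(H)$. In that event all the points $y-t-2$ lie in $A(H)$, by (1). Then $a$ of them lie in the same orthant of $A(H)$, and so does their join. There are $\binom{aS}{a}\le(3S)^a$ ways to choose $a$ of the points. Hence one fixed choice works with probability at least $\eta$, and its join is $(t+2)$-low.

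We show by induction, for all $t$, that $m_j=S(a+a^2+\dots+a^j)\le2Sa^j$ points suffice. For $j\ge2$ we have $m_j=am_{j-1}+aS$. So we can remove, one after another, $m_{j-1}$ groups of $a$ points whose joins are $(t+2)$-low. Apply the induction hypothesis to these joins. □

**Lemma 3** *Let $G$ be a box, and let $U$ be a set of at most $2^{a^j}$ points such that every $(t+2j)$-low point of $G$ lies below a member of $U$. Then the $t$-low points of $G$ lie below at most $1+11S\ln|G|$ members of $U$.*

**Proof:** Put $T=a^j$. Let $W$ be any nonempty set of $t$-low points of $G$, and let $\mu$ be the largest fraction of $W$ that lies below one member of $U$. Draw $2ST$ points of $W$ independently and uniformly. By Lemma 2, some $T$ of them always lie below one member of $U$. The union bound gives

$$1\le 2^T\binom{2ST}{T}\mu^T\le(4eS\mu)^T,$$

so $\mu>1/(11S)$. Now choose members of $U$ greedily, each time with $W$ the set of $t$-low points that remain. □

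Thus the loss is doubly logarithmic in the number of candidates in $U$. Using the whole grid gives a loss of about $\log k$. To do better, we need far fewer candidates.

### 3.1. The Two-Sided Case

Here the pool consists of the hypotheses for which $B(H)$, too, is a union of at most $S$ orthants $\{y\ge q\}$, with $q\in\{-\infty,1,\dots,M+1\}^k$. We identify a hypothesis with its two sets of apexes. Once $S\ge C$, the rounded certificate is in the pool and is never discarded.

The map $y\mapsto-y$ exchanges the roles of $A$ and $B$ in (1). So Lemmas 2 and 3 also hold with "high", "minimum" and "above" in place of "low", "join" and "below". Put

$$w=\lceil2\log(11S)\rceil,\qquad d=1+\lceil2w\ln(4S^2)\rceil.$$

**Lemma 4** *If $a^j\ge2\log k$, then every box $[\ell,u]$ has a $(2j+1)$-low vertex that differs from $u$ in fewer than $w$ coordinates, or a $(2j+1)$-high vertex that differs from $\ell$ in fewer than $w$ coordinates.*

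**Proof:** By symmetry, assume that at least half of the vertices are 1-low. Put $T=a^j$, and draw $2ST$ of the 1-low vertices independently and uniformly. Given $w$ coordinates with $\ell_i<u_i$, a draw agrees with $\ell$ on all of them with probability at most $2^{1-w}$. So the probability that some $T$ draws all agree with $\ell$ on some $w$ such coordinates is at most

$$(2eS)^T\,k^w\,2^{(1-w)T}\le\big(4eS\,2^{-w/2}\big)^T<1.$$

Fix an outcome in which this does not happen, and take the join supplied by Lemma 2. □

**Lemma 5** *If $a^j\ge2\log k$, then a box with $u_i-\ell_i\le L$ for all $i$ can be partitioned into at most $(kL+1)^d$ boxes, each of which has a $(2j+3)$-low top corner or a $(2j+3)$-high bottom corner.*

**Proof:** Put $t=2j+1$. For a box $[\ell,u]$, let $\alpha$ be the expected number of apexes $p$ of $H$ with $p\ge\ell+t$. Let $\beta$ be the expected number of apexes $q$ with $q\le u-t$. Neither grows in a sub-box.

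If $\beta<\frac12$, then $u-t\notin B(H)$ with probability above $\frac12$, and so $u$ is $(t+2)$-low by (1). Likewise, if $\alpha<\frac12$, then $\ell$ is $(t+2)$-high. In these cases we keep the box.

Otherwise apply Lemma 4. By symmetry, suppose that it gives a $t$-low vertex $z$, and let $I$ be the set of coordinates where $z$ differs from $u$. Since $z-t\notin B^*$, the expected number of apexes $q\le z-t$ is less than $\eta S\le\frac14\le\beta/2$. Every other $q$ counted by $\beta$ has $q_i>\ell_i-t$ for some $i\in I$. So for some $i\in I$, the value of $\beta$ on the facet $y_i=\ell_i$ is at most $(1-\frac1{2w})\beta$. Split the box into this facet and the remainder, and continue in both.

The product $\alpha\beta$ is at most $S^2$ at the start, and at least $\frac14$ in every box that is split. So a path down the resulting tree passes to a facet at most $d$ times. Its length is at most $kL$, because each step shortens a side. A leaf is determined by the positions of the facet steps on its path, so there are at most $(kL+1)^d$ leaves. □

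**Theorem 2** *For any number of objectives, deterministic generic algorithms attain*

*(a) loss $O(\log\log n)$ with $O(C^4k^2\log^2n)$ calls to $\mathrm{GAP}_\epsilon$, in polynomial space;*

*(b) for any given integer $j\ge1$, loss $12j+16$ with $C^{O((\log n)^{3/j})}\log^2(n+j)$ calls.*

*The implied constants are absolute.*

**Proof:** Let $G=\{-10j-12,\dots,M\}^k$ and $L=M+10j+12$. For each $S$, we shall choose the parameters so that

$$a^j\ge d\log(kL+1).\tag{3}$$

This implies $a^j\ge2\log k$. We now describe a trial.

Partition $G$ by Lemma 5, and let $U$ be the set of $(2j+3)$-low top corners. By (3), $|U|\le2^{a^j}$. If a point of $G$ is $(-2j-3)$-low, then it is not $(2j+3)$-high, and neither is the bottom corner of its box. So it lies below a member of $U$.

Apply Lemma 3 with $t=-4j-3$, and subtract $2j+3$ from the points selected. With $\Delta=6j+6$, we obtain a list $P'\subseteq A^*$ of $O(Sk\log L)$ points such that

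$$z\in A^*,\quad z-(4j+3)\in G\quad\Longrightarrow\quad z\le p+\Delta\ \text{ for some }p\in P'.\tag{4}$$

Symmetrically, there is a list $Q'\subseteq B^*$ of $O(Sk\log L)$ points such that

$$z\in B^*,\quad z+(4j+3)\in G\quad\Longrightarrow\quad z\ge q-\Delta\ \text{ for some }q\in Q'.\tag{5}$$

The trial calls every point of both lists. A failure in $P'$ or a success in $Q'$ eliminates an $\eta$ fraction of the pool. If neither occurs, we output the solutions returned for $P'$.

To bound the loss, take any solution $s'$ and put $z=g(s')-\Delta-1$. Both $z+(4j+3)$ and $z-2-(4j+3)$ lie in $G$. If $z$ were in $B^*$, then (5) would give $g(s')\ge q+1$ for some $q\in Q'$, and the call at $q$ could not have failed. So $z\notin B^*$, and therefore $z-2\in A^*$. By (4), $g(s')\le p+2\Delta+3$ for some $p\in P'$. The solution returned for $p$ covers $s'$ with loss $2\Delta+4=12j+16$.

The algorithm stops with $S\le2C$, because the pool cannot become empty once $S\ge C$. By (2), and summing over $S$, it makes

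$$O\big((6C)^{a+2}k^2\log^2L\big)$$

calls, where $a$ and $L$ have their largest values. For $S\le2C$, the right side of (3) is $O(j\log^3n)$. For (a), take $a=2$ and the least $j$ that satisfies (3); this $j$ is $O(\log\log n)$. For (b), take the least $a\ge2$ that satisfies (3); this $a$ is $O((\log n)^{3/j})$, and $k<C$.

It remains to bound the space in (a). The pool is determined by the answers received, so membership in $A^*$ and $B^*$ can be decided by enumerating hypotheses. Membership does not change when coordinates are clipped to $[-1,M+1]$. Hence a common point, or else short lists satisfying (4) and (5), can be found by exhaustive search in polynomial space. □

We now show that this loss is necessary. We say that a randomized algorithm *attains loss $c$ within $\tau$ calls* on an instance if it does so with probability at least $2/3$. Our lower bounds hold even with the following second routine. Given $\gamma$ and a list of solutions returned earlier, CHECK either confirms that the list is a γ-cover, or returns a solution that the list does not cover to within $\gamma$.

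Fix $\epsilon>0$ and $c\ge1$, and put $J=\lfloor c\rfloor+1$ and $R=(1+\epsilon)^J$, so that $M=J$. A *tower* on $[D]=\{1,\dots,D\}$ is a chain

$$2^{[D]}=\mathcal K_0\supseteq\mathcal K_1\supseteq\dots\supseteq\mathcal K_J$$

of families closed under taking subsets. It defines an instance with $k=D+1$ objectives. The solutions are the pairs $(X,h)$ with $X\in\mathcal K_h$. The values are $f_0=(1+\epsilon)^h$, and $f_i=R$ for $i\in X$, and $f_i=1$ for $i\in[D]\setminus X$.

**Lemma 6** *Let $\sigma\le\frac14$. Let $\mathcal K$ be a fixed tower and $\mathcal K'$ a random tower on $[D]$ such that*

*(i) for every $X$ and $h$, the families $\mathcal K_h$ and $\mathcal K'_h$ disagree about $X$ with probability at most $\sigma$;*

*(ii) given fewer than $1/\sigma$ members of $\mathcal K_1$, some member of $\mathcal K_J$ is contained in none of them.*

*Then the routines can answer so that any generic algorithm, even with CHECK, finds a cover of loss $c$ for $\mathcal K'$ within $1/(4\sigma)$ calls with probability at most $\frac12$.*

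**Proof:** We first fix the answers for $\mathcal K$. A gap call $b$ with an entry above $R$ fails in every tower. Otherwise let $X=\{i\in[D]:b_i>1\}$, and let $h\ge0$ be least with $(1+\epsilon)^h\ge b_0$. Some solution meets $b$ exactly when $X\in\mathcal K_h$. Return $(X,h)$ in that case, and fail otherwise.

Next take a list of fewer than $1/\sigma$ solutions. By (ii), some $X\in\mathcal K_J$ is contained in no listed set with $h\ge1$. The list does not cover $(X,J)$ to within any ratio below $R$. Let CHECK return the first such $(X,J)$, unless the list is nonempty and $\gamma\ge R$. In that case it confirms, which is correct in every tower.

For $\mathcal K'$, give the same answers whenever they are legal. Fix the coins of the algorithm, and follow its run on $\mathcal K$ for $\tau\le1/(4\sigma)$ calls. Each answer is legal for $\mathcal K'$ unless the towers disagree about one particular pair $(X,h)$. If the run produces an output, the output misses a solution $(X,J)$ as above, because $(1+\epsilon)^c<R$. So it is wrong for $\mathcal K'$ unless the towers disagree about that pair. The probability of success is therefore at most $(\tau+1)\sigma\le\frac12$. □

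**Theorem 3** *Let $\epsilon>0$ and $c\ge1$, let $a\ge16$ be a power of two, and put $\nu=a^{10a^{\lfloor c\rfloor}}$. No randomized generic algorithm attains loss $c$ within $\frac14\nu^{a/10}$ calls on all instances with $n\le\nu$.*

**Proof:** Put

$$\lambda_h=a^{h-1}\log a,\qquad E=a\lambda_J,\qquad D=E\,2^{\lambda_J},\qquad\sigma=2^{-E}.$$

Then $\nu=2^{10\lambda_J}$ and $1/\sigma=\nu^{a/10}$. For $1\le h\le J$, let $\mathcal K_h$ consist of the sets of size at most $2^{-\lambda_h}D$. A member of $\mathcal K_1$ has at most $D/2$ elements, so it contains at most a $2^{-E}$ fraction of the sets of size $E$. These sets all belong to $\mathcal K_J$, which gives (ii).

We hide in the tower a sampling test for each level. Draw $z_1,z_2,\dots$ independently and uniformly from $[D]$. For $1\le h<J$, put $m_h=8E\,2^{\lambda_h}$ and $t_h=2E/\lambda_{h+1}$, both integers, and let

$$\mathcal T_h=\{X:\ z_l\in X\text{ for fewer than }t_h\text{ indices }l\le m_h\}.$$

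Let $\mathcal T_0=2^{[D]}$ and $\mathcal T_J=\emptyset$. These families decrease with $h$. For $h\ge1$, define

$$\mathcal K'_h=\mathcal T_h\cup(\mathcal K_h\cap\mathcal T_{h-1}).$$

Then $\mathcal T_h\subseteq\mathcal K'_h\subseteq\mathcal T_{h-1}$, so $\mathcal K'$ is a tower. Since $em_h/t_h=4e\cdot a\cdot\lambda_h\cdot2^{\lambda_h}\le2^{4\lambda_h}$, we have

$$\sum_{i\le t_h}\binom{m_h}{i}\le(em_h/t_h)^{t_h}\le2^{8E/a}=2^{8\lambda_J}.\tag{6}$$

The towers can disagree about $X$ in two ways, each involving some $h$ with $1\le h<J$.

- We may have $X\notin\mathcal K_h$ but $X\in\mathcal T_h$. The number of indices $l\le m_h$ with $z_l\in X$ is binomial with mean at least $8E$, and $t_h\le4E$. By the Chernoff bound, the probability is at most $e^{-E}$.
- We may have $X\in\mathcal K_{h+1}$ but $X\notin\mathcal T_h$. By (6), the probability is at most $\binom{m_h}{t_h}2^{-\lambda_{h+1}t_h}\le2^{8E/a-2E}\le2^{-E}$.

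For a given set and level only one of the two can occur. This gives (i).

It remains to exhibit a small certificate for $\mathcal K'$. Put $([D],0)$ into $P$. Put into $Q$ the $k$ vectors with one entry $R$ and the rest $0$. For $1\le h<J$ and $I\subseteq[m_h]$, add the following.

- If $|I|<t_h$, add to $P$ the solution $\big([D]\setminus\{z_l:l\in[m_h]\setminus I\},\,h\big)$. These sets belong to $\mathcal T_h$, and every member of $\mathcal T_h$ lies inside one of them.
- If $|I|=t_h$, add to $Q$ the vector with $(1+\epsilon)^h$ in coordinate $0$, with $1$ in the coordinates $z_l$ for $l\in I$, and with $0$ elsewhere. No solution exceeds it, because $\mathcal K'_{h+1}\subseteq\mathcal T_h$.

A positive vector with an entry above $R$ exceeds one of the first $k$ vectors. For any other positive $v$, let $X=\{i\in[D]:v_i>1\}$, and let $h\ge0$ be least with $v_0\le(1+\epsilon)^{h+1}$. Then $h<J$. If $X\in\mathcal T_h$, a member of $P$ covers $v$ to within $1+\epsilon$. Otherwise $h\ge1$ and $v_0>(1+\epsilon)^h$, and $v$ exceeds a member of $Q$.

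Finally, $D\le2^{3\lambda_J}$ and $2J\le2^{\lambda_J}$. So (6) gives $n\le J+1+k+2J\,2^{8\lambda_J}\le\nu$ for every outcome. Apply Lemma 6. □

**Corollary 4** *When the number of objectives is unrestricted, generic algorithms can attain loss $O(\log\log n)$, but not loss $o(\log\log n)$, with $n^{O(1)}$ calls. For each constant $c>3$, the worst-case number of calls needed for loss $c$ is $n^{(\log n)^{\Theta(1/c)}}$, where the lower bound holds for infinitely many $n$.*

**Proof:** In Theorem 3, $\log\log\nu\le(c+2)\log a$. Given a polynomial, fix $a$ so that $a/10$ exceeds its degree, and let $c$ grow. A loss of $o(\log\log n)$ is then eventually at most $c$ on all instances with $n\le\nu$, which contradicts the theorem. If instead $c$ is fixed and $a$ grows, the same inequality gives $a\ge(\log\nu)^{1/(c+2)}$, which is the second lower bound.

The first upper bound is Theorem 2(a). The second is Theorem 1 when $3<c<28$, and Theorem 2(b) with $j=\lfloor(c-16)/12\rfloor\ge c/40$ when $c\ge28$. □

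### 3.2. The One-Sided Case

If CHECK is available, unattainable targets no longer have to be listed. We can then ask for a cost polynomial in the size $N$ of the smallest ε-approximate curve, which may be far below $C$. This is possible, but at a larger loss.

**Theorem 5** *Let $a\ge2$ and $j\ge1$ be integers with $a^j\ge k\log(M+3)$. A deterministic generic algorithm attains loss $2j+3$ with $O\big((6N)^{a+2}k^2\log^2(M+3)\big)$ calls to $\mathrm{GAP}_\epsilon$ and CHECK. In particular, $O(N^4k^2\log^2(M+3))$ calls suffice for loss $O(\log(k\log(M+3)))$.*

**Proof:** The pool consists of the hypotheses with $B(H)=\{y:y-2\notin A(H)\}$; these satisfy (1). Once $S\ge N$, it contains the hypothesis $H_0$ whose apexes are the points $g(s)-1$, for $s$ in a smallest $(1+\epsilon)$-cover. Calls in $A(H_0)$ succeed. Also $g(s')-2\in A(H_0)$ for every solution $s'$, so calls in $B(H_0)$ fail.

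For a trial, let $G=\{-2,\dots,M\}^k$. Apply Lemma 3 with $t=0$, taking for $U$ all the $2j$-low points of $G$. Subtracting $2j$ gives a list $P'\subseteq A^*$ of $O(Sk\log(M+3))$ points such that every $z\in A^*\cap G$ satisfies $z\le p+2j$ for some $p\in P'$.

Call these points. A failure eliminates an $\eta$ fraction of the pool. If all calls succeed, submit the returned solutions to CHECK with $\gamma=(1+\epsilon)^{2j+3}$, and stop if it confirms. If it returns a solution $s'$, then $g(s')-2\notin A^*$, since otherwise $s'$ would be covered. Discard every $H$ with $g(s')-2\notin A(H)$. This removes more than half of the pool, and it spares $H_0$.

So the algorithm stops with $S\le2N$, and (2) gives the bound. □

The next construction shows that a logarithmic loss is needed here. It also shows that the exponent 3 in Theorem 1 cannot be replaced by any constant below 2.

**Theorem 6** *Let $\epsilon>0$, $c\ge1$ and $J=\lfloor c\rfloor+1$. Let $a\ge4$ be a power of two, and put $D=2Ja^J\log a$. No randomized generic algorithm, even with CHECK, attains loss $c$ within $\frac14D^{a/2}$ calls on all instances with $k=D+1$, $M=J$ and $N\le4Jk^2$. If $c<2$, the instances may also be required to have $C\le5k^2$, and the bound is $2^{\Omega(\sqrt k)}$.*

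**Proof:** Put $\sigma=D^{-a/2}$. Divide $[D]$ into $t=aJ\log a$ blocks of size $2a^{J-1}$, and let $t_h=ta^{J-h}$. Let $\mathcal K_J$ consist of the sets with at most one element in each block. For $1\le h<J$, let $\mathcal K_h$ consist of the sets of size at most $t_h$.

A member of $\mathcal K_1$ has at most $D/2$ elements. By the inequality of arithmetic and geometric means, it contains at most a $2^{-t}$ fraction of the sets that have exactly one element in each block. Since $D\le a^{2J}$, we have $2^{-t}\le\sigma$. This gives (ii) of Lemma 6.

Let $m=2D$. For $l\le m^2$ and $i\le D$, draw $\xi_{li}$ independently and uniformly from $[0,1]$. For $1\le h<J$, put

$$Z_{lh}=\{i:\xi_{li}\le m^{-1/t_{h+1}}\}.$$

These sets shrink as $h$ grows. Form $\mathcal K'$ by adding to each $\mathcal K_h$, for $1\le h<J$, all subsets of the sets $Z_{lh}$. A given set of size above $t_h$ is added with probability at most $m^{2-a}\le\sigma$. This gives (i).

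A given member of $\mathcal K_{h+1}$ lies in no $Z_{lh}$ with probability at most $(1-1/m)^{m^2}\le e^{-2D}$. So with probability at least $1-J2^De^{-2D}>0.9$, every member of $\mathcal K'_{h+1}$ lies in some $Z_{lh}$, for all $1\le h<J$. In this event, the solutions $([D],0)$ and $(Z_{lh},h)$ form a $(1+\epsilon)$-cover $P$ of size at most $4Jk^2$. An algorithm that succeeded on all these instances would succeed on $\mathcal K'$ with probability above $0.6$, contrary to Lemma 6.

Now let $c<2$, so that $J=2$. We extend $P$ to a certificate. Put into $Q$ the $k$ vectors with one entry $R$ and the rest $0$. For each pair of elements in a common block, add the vector with $1+\epsilon$ in coordinate $0$, with $1$ on the pair, and with $0$ elsewhere. No solution exceeds any of these.

Take a positive vector $v$ with entries at most $R$. If $v_0\le1+\epsilon$, it is covered by $([D],0)$. Otherwise consider $X=\{i\in[D]:v_i>1\}$. Either $X$ contains such a pair, and $v$ exceeds a member of $Q$; or $X\in\mathcal K_2$, and $v$ is covered by some $(Z_{l1},1)$. Hence $C\le1+4D^2+D^2/2+k\le5k^2$. Finally, $D=4a^2\log a$, so $D^{a/2}\ge2^{a\log a}\ge2^{\sqrt D/2}$. □

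For fixed $a$ and growing $c$, we have $c=\Theta(\log k)$ in Theorem 6. Since $a$ is arbitrary, loss $o(\log k)$ cannot be attained with a number of calls polynomial in $N$, $k$ and $M$.

## 4. An Algorithm for the Route Menu Problem

An instance $x$ of the problem from the introduction is a network with two distinct terminals that are joined by at least one route. Each link has a positive integer price and $k-1$ positive integer bandwidths. The number $k$ is part of the input. The reduction of [PY] makes about $M^k$ calls on every such network. The following bound depends on $k$ only through $|x|$ and $C$.

**Theorem 7** *For any number of scenarios and any rational $\epsilon\in(0,1]$, a menu of loss 4 for the route menu problem can be constructed in $(|x|/\epsilon)^{O(\log^2C)}$ arithmetic steps. Within the same bound one can construct a menu of loss 9 that has $O(N\log^2C\,\log(|x|/\epsilon))$ routes.*

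**Proof:** To solve the gap problem exactly, delete every link that violates a bandwidth target, find a cheapest route in what remains, and compare its price with the price target. Apply Theorem 1 with $\delta=\epsilon/16$. Then $(1+\delta)^8\le1+\epsilon$, $M_\delta=O(|x|/\epsilon)$ and $k\le|x|$. We obtain a menu $Z$ of loss 4 within the stated bound.

Replace each member of a smallest $(1+\epsilon)$-cover by a member of $Z$ that covers it with loss 4. This shows that some $N$ members of $Z$, or fewer, cover all of $Z$ with loss 5. The greedy set cover algorithm finds at most $N(1+\ln|Z|)$ members with the same property, in time polynomial in $|Z|$ and $|x|$. These cover every route with loss 9. □
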